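\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand\U{\mathcal{U}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\B{\mathbb{B}}
\newcommand\eps{\varepsilon}

\begin{document}

\title[The number of Fourier samples]{The Number of Fourier Samples for Stable and Quasi-Optimal Reconstruction by Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ be a convex body or a bounded smooth domain, and let $G\subset L^2(\Omega)$ consist of the polynomials of degree at most $n$. A function $f\in L^2(\Omega)$ is observed through $m$ noisy values of its Fourier transform, at frequencies that we are free to choose. We ask for the smallest $m$ for which $f$ can be recovered almost as well as by its orthogonal projection onto $G$, while the noise is amplified by at most a given factor $\eta$.

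An example shows why the two requirements have to be studied together. Let $\Omega=[-1,1]$. Of the ordinary Fourier coefficients one needs the first $m\asymp n^2$ \cite{HG,AHS}. Now take instead the $n+1$ frequencies $0,h,\dots,nh$. The span $U$ of the corresponding exponentials contains the functions $((e^{ihx}-1)/(ih))^k$, $k\le n$, so the angle $\varphi_{GU}$ between $G$ and $U$ tends to zero with $h$. The frame independent sampling of Berger and Gr\"ochenig \cite{BG} has quasi-optimality constant $1/\cos(\varphi_{GU})$. For exact data, $n+1$ samples are therefore enough. However, this reconstruction forms difference quotients of high order and is extremely sensitive to noise.

We determine what lies between these two extremes. Fix a quasi-optimality constant $\mu>1$ and let $n$ be large. On the unit ball of $\R^d$ the least number of samples is, for every $\eta>0$, of the exact order
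\[
n^d+\frac{n^{d+1}}{\log(1+\eta^2n^{1-d})}.
\]
The lower bound holds for all frequencies and for nonlinear reconstructions. The upper bound is attained by radial samples and a regularized form of frame independent sampling.

For other domains the answer depends on the curvature of the boundary. Let $\eta=n^A$ with a fixed $A\ge16d$. Then the least number of samples is $n^{d+1+o(1)}$ on every convex body. On a smooth domain, a single boundary point with $k$ negative principal curvatures forces $n^{d+1+k-o(1)}$ samples. This exponent is exact if at least $d-1-k$ principal curvatures are positive at every boundary point. In $\R^3$, for instance, the exponent is $4$ for a ball, $5$ for a solid torus and $6$ for a spherical shell, although $\dim G\asymp n^3$ in all three cases.

\section{Stability, quasi-optimality and the number of samples}\label{main}

Throughout, $\Omega$ is a convex body or a smooth domain, by which we mean the closure of a bounded open set with $C^\infty$ boundary. We write $H=L^2(\Omega)$, $P_G$ for the orthogonal projection onto $G$, $\B$ for the closed unit ball, and $|E|$ for the volume of a set $E$.

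Let $\omega_1,\dots,\omega_m\in\R^d$ be a list of frequencies, with repetitions allowed. Its synthesis and analysis operators are
\[
\U a=\sum_{j=1}^m a_je^{i\omega_j\cdot x},\qquad
\U^*f=\{\hat f(\omega_j)\}_{j=1}^m,\qquad \hat f(\omega)=\int f(x)e^{-i\omega\cdot x}\,dx .
\]
We call the Euclidean norm $\|a\|$ the coefficient norm of the sum $\U a$.

\begin{defi}
A list of frequencies is $(\mu,\eta)$-admissible if there is a map $Q:\C^m\to H$, not necessarily linear, such that
\begin{equation}\label{adm}
\|f-Q(\U^*f+e)\|\le\mu\|f-P_Gf\|+\eta\|e\|\quad\text{for all }f\in H,\ e\in\C^m .
\end{equation}
The smallest length of such a list is denoted by $m_\Omega(n,\mu,\eta)$.
\end{defi}

For linear $Q$, the best constants in \eqref{adm} are the quasi-optimality constant of $Q\U^*$ and the norm of $Q$. For a given list, generalized sampling has the smallest $\eta$ \cite{AHP}, and frame independent sampling has the smallest $\mu$ \cite{BG}. Berger, Gr\"ochenig and Matz \cite{BGM} connected the two methods by a family of operators which, up to parametrization, is
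\begin{equation}\label{Q}
Q_\lambda y=\underset{g\in G}{\operatorname{arg\,min}}\ \|(\U^*\U+\lambda I)^{-1/2}(\U^*g-y)\|,\qquad\lambda>0 .
\end{equation}

The closest earlier rates concern the interval. For the frequencies $\pi j$, $|j|\le m$, Hrycak and Gr\"ochenig \cite{HG} proved that $m\ge Cn^2$ gives bounded $\mu$ and $\eta$. Adcock, Hansen and Shadrin \cite{AHS} proved that for these frequencies $\eta$ grows at least exponentially in $n^2/m$. Adcock, Gataric and Romero \cite{AGR} showed that the exponent $2$ also governs the bandwidth of sufficiently dense nonuniform sets with Voronoi weights. These theorems do not bound from below the number of freely placed samples.

Our main results are the next three theorems. From now on $\mu>1$ is fixed and $n\ge n_0$. The number $n_0$ and all constants $c,C>0$ depend only on $\Omega$, on $\mu$ and, where it occurs, on $\eps>0$.

\begin{thm}\label{ball}
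Let $d\ge1$. For every $\eta>0$,
\[
m_\B(n,\mu,\eta)\asymp n^d+\frac{n^{d+1}}{\log(1+\eta^2n^{1-d})}.
\]
The upper bound is attained by equispaced frequencies, possibly repeated, on $O(n^{d-1})$ lines through the origin.
\end{thm}

\begin{thm}\label{convex}
Let $\Omega$ be a convex body and $\eps>0$. Then
\begin{align*}
m_\Omega(n,\mu,\eta)&\ge c\,\frac{n^{d+1}}{\log(1+\eta^2)}&&\text{for all }\eta>0,\\
m_\Omega(n,\mu,\eta)&\le C\,\frac{n^{d+1+\eps}}{\log\eta}&&\text{for }n^{16d}\le\eta\le e^n .
\end{align*}
\end{thm}

We choose the sign of the principal curvatures so that they are positive for a ball. For a smooth domain let $k_-$ be the largest number of negative principal curvatures at a boundary point, and let $k_0$ be the largest number of nonpositive ones. Thus $0\le k_-\le k_0\le d-1$.

\begin{thm}\label{smooth}
Let $\Omega$ be a smooth domain, $d\ge2$ and $\eps>0$. Then
\begin{align*}
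m_\Omega(n,\mu,\eta)&\ge c\,\eta^{-\eps}\,n^{d+1+k_-}&&\text{for }\eta\ge1,\\
m_\Omega(n,\mu,\eta)&\le C\,n^{d+1+k_0+\eps}&&\text{for }\eta\ge n^{2d}.
\end{align*}
\end{thm}

In all three theorems the upper bound is realized by an operator \eqref{Q}. We say that $\Omega$ has \textit{sampling exponent} $s$ if $m_\Omega(n,\mu,n^A)=n^{s+o(1)}$ for all fixed $\mu>1$ and $A\ge16d$.

\begin{cor}\label{exponent}
\begin{enumerate}
\item Every convex body has sampling exponent $d+1$. A connected smooth domain has this exponent only if it is convex.
\item A smooth domain with $k_-=k_0=k$ has sampling exponent $d+1+k$.
\item A smooth domain in $\R^d$, $d\ge2$, whose complement has a bounded component has sampling exponent $2d$. A connected, nonconvex, smooth domain in the plane has sampling exponent $4$.
\end{enumerate}
\end{cor}

\section{Existence of a stable oblique projection}

We give a sufficient and a necessary condition for admissibility. The first one reduces the upper bounds to approximation by exponential sums.

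\begin{lem}\label{suff}
Let $0<\gamma\le1/4$ and $E>0$. Assume that for every $g\in G$ there is an $a\in\C^m$ with $\|g-\U a\|\le\gamma\|g\|$ and $\|a\|\le E\|g\|$. If $\lambda=\gamma^2/E^2$, then $Q_\lambda\U^*$ is an oblique projection onto $G$, and $Q_\lambda$ satisfies \eqref{adm} with the constants $1+3\gamma$ and $3E$.
\end{lem}

\begin{proof}
Define $T:G\to\C^m$ by $Tg=(\U^*\U+\lambda I)^{-1}\U^*g$. This vector minimizes $\|g-\U a\|^2+\lambda\|a\|^2$. Hence
\[
\|g-\U Tg\|\le\sqrt2\gamma\|g\|,\qquad\|T\|\le\sqrt2E .
\]
The self-adjoint operator $W=P_G\U T$ on $G$ therefore satisfies $\|W^{-1}\|\le2$. The normal equations of \eqref{Q} give $Q_\lambda=W^{-1}T^*$. Thus $Q_\lambda\U^*g=g$ for $g\in G$, and $\|Q_\lambda\|\le3E$. For $r\perp G$ we have $\langle T^*\U^*r,g\rangle=\langle r,\U Tg-g\rangle$, so $\|Q_\lambda\U^*r\|\le3\gamma\|r\|$. Apply this to $r=f-P_Gf$.
\end{proof}

Conversely, \eqref{adm} implies $Q0=0$, and the choice $e=-\U^*f$ yields
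\begin{equation}\label{obs}
\|f\|\le\mu\|f-P_Gf\|+\eta\|\U^*f\|\quad\text{for all }f\in H .
\end{equation}
This is a robust null space property, compare \cite{Bou}. It gives at once
\begin{equation}\label{dim}
m\ge\dim G\ge n^d/d!\,.
\end{equation}

A translation of $f$ does not change $\|\U^*f\|$. The next lemma uses this to apply \eqref{obs} to many translates of $\Omega$ at the same time. Translation invariance was used in \cite{Avron} to bound leverage scores, and regularized Gram determinants were used in \cite{Hu2} to study the density of exponential frames. The factorization below is the familiar one from linear prediction.

\begin{lem}\label{det}
Assume \eqref{obs}. Let $h_1,\dots,h_J$ be orthonormal in $L^2(\R^d)$. Suppose that for every $k$ there is a translation $\tau_k$ such that $\tau_kh_1,\dots,\tau_kh_k$ are supported in $\Omega$ and $\operatorname{dist}(\tau_kh_k,G)\le1/(2\mu)$. Then
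\[
\sum_{j=1}^m\log\Big(1+\eta^2\sum_{k=1}^J|\hat h_k(\omega_j)|^2\Big)\ge\frac{J}{9\mu^2}.
\]
\end{lem}

\begin{proof}
Let $X$ be the $m\times J$ matrix with entries $\hat h_k(\omega_j)$, and let $e_1,\dots,e_J$ be the standard basis of $\C^J$. Then $\det(I+\eta^2X^*X)$ is the Gram determinant of the vectors $(e_k,\eta Xe_k)$. It is the product of the squared distances from each of these vectors to the span of its predecessors. The $k$-th factor equals
\[
1+\|b\|^2+\eta^2\|X(e_k+b)\|^2
\]
for some $b\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$. The function $f=\tau_k(h_k+\sum_lb_lh_l)$ belongs to $H$, and $\|\U^*f\|=\|X(e_k+b)\|$. By \eqref{obs},
\[
1\le\|f\|\le\tfrac12+\mu\|b\|+\eta\|X(e_k+b)\| .
\]
By the Cauchy--Schwarz inequality each factor is at least $1+1/(8\mu^2)$, so its logarithm is at least $1/(9\mu^2)$. Finally $\det(I+\eta^2X^*X)=\det(I+\eta^2XX^*)$, and Hadamard's inequality bounds the last determinant by the product of the diagonal entries.
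\end{proof}

\section{Wave packets at the boundary}

We now construct the functions to which Lemma \ref{det} will be applied. Write $x=(y,t)\in\R^{d-1}\times\R$; for $d=1$ the variable $y$ is absent. Fix $K\ge1$ and an integer $M\ge d$. Choose
\[
h_0\in C_c^\infty\big((K,K+1)\times\{|y|<1\}\big),\qquad h=\partial_1^Mh_0,\qquad\|h\|=1 .
\]
Let $x_0=(y_0,t_0)\in\partial\Omega$, $\xi\in\R^{d-1}$ and $N\ge1$. The \textit{packet} at $x_0$ with slope $\xi$ is
\[
h_{x_0}(x)=N^{(d+1)/2}\,h\big(N^2\ell(x),N(y-y_0)\big),\qquad\ell(x)=t_0+\xi\cdot(y-y_0)-t .
\]
It has norm one. In this section constants may also depend on $K$ and $M$.

\begin{lem}\label{packet}
\begin{enumerate}
\item Let $\omega=(\omega',\omega_d)$. Then $\hat h_{x_0}(\omega)=0$ if $\omega_d=0$, and otherwise
\[
|\hat h_{x_0}(\omega)|^2\le CN^{-d-1}\big(1+N|\xi+\omega'/\omega_d|\big)^{-2M}.
\]
\item Assume that $|\xi|\le K$ and that $\ell(x)\ge-K|x-x_0|^2$ for all $x\in\Omega$. If $N$ is large, there is a $g\in G$ with $\|h_{x_0}-g\|_{L^2(\Omega)}\le CN/n$.
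\end{enumerate}
\end{lem}

\begin{proof}
(1) A change of variables gives
\[
|\hat h_{x_0}(\omega)|=N^{-(d+1)/2}\big|\hat h\big(-\omega_d/N^2,(\omega'+\omega_d\xi)/N\big)\big| .
\]
Now use $|\hat h(\tau,\zeta)|=|\tau|^M|\hat h_0(\tau,\zeta)|\le C|\tau|^M(|\tau|+|\zeta|)^{-M}$.

(2) Put $q(x)=\ell(x)+2K|x-x_0|^2$ and $a(x)=-\partial_tq=1-4K(t-t_0)$. On $\Omega$ we have $q\ge K|x-x_0|^2$. On the support of the packet, $|x-x_0|\le C/N$, $0<q\le C/N^2$ and $a\ge1/2$.

The functions $(q,y)$ are coordinates on the half-space $a>0$. There we write $h_{x_0}=a\,F(q,y)$ with $F\in C_c^\infty(\R^d)$. This identity holds on all of $\Omega$: at points of $\Omega$ with $a\le0$ we have $q\ge1/(16K)$, and both sides vanish.

On the support of $F$, the function $t(q,y)$ has bounded derivatives. From $\ell=q-2K|x-x_0|^2$ we obtain $\partial_q\ell=O(1)$ and $\nabla_y\ell=O(1/N)$ in the new coordinates. Hence
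\[
|\partial_qF|\le CN^{2+(d+1)/2},\qquad|\nabla_yF|\le CN^{1+(d+1)/2},
\]
and the support of $F$ has measure $O(N^{-d-1})$.

The map $x\mapsto(q,y)$ sends $\Omega$ into a box $\mathcal B=[0,C]\times[-C,C]^{d-1}$. Let $p$ be the part of total degree at most $(n-1)/2$ of the tensor product Legendre series of $F$ on $\mathcal B$. The Legendre differential equation gives
\[
\int_{\mathcal B}|F-p|^2\le\frac C{n^2}\int_{\mathcal B}\big(q|\partial_qF|^2+|\nabla_yF|^2\big)\le\frac{CN^2}{n^2}.
\]
The map $x\mapsto(q,y)$ is at most two-to-one and has Jacobian $|a|\le C$ on $\Omega$. Therefore $g=a\,p(q,y)\in G$ satisfies $\int_\Omega|h_{x_0}-g|^2\le C\int_{\mathcal B}|F-p|^2$.
\end{proof}

We always take $N=cn$, with $c$ so small that the error in (2) is at most $1/(2\mu)$. We shall also use that every $1/N$-separated set $\Xi\subset\R^{d-1}$ satisfies
\begin{equation}\label{sep}
\sum_{\xi\in\Xi}(1+N|\xi-\xi_0|)^{-d}\le C\quad\text{for all }\xi_0\in\R^{d-1}.
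\end{equation}

\section{Polynomials and exponential sums}

We use some classical inequalities, see for instance \cite{Nevai,DP}. For $g\in G$ we have $\|g\|_{L^\infty(\Omega)}\le Cn^d\|g\|$. For a univariate polynomial $q$ of degree at most $n$, let $\|q\|_\infty$ be its maximum modulus on $[-1,1]$. Comparison with the Chebyshev polynomial gives
\begin{equation}\label{cheb}
|q(t)|\le\|q\|_\infty\min\big\{e^{n\sqrt{2(|t|-1)}},(2|t|)^n\big\},\qquad|t|\ge1 .
\end{equation}
Let $\alpha=(d-1)/2$ and $w(t)=c_d(1-t^2)^\alpha$. Here $c_d$ is chosen so that the norm $\|q\|_w$ of $q$ in $L^2(w)$ equals the norm of $q(\theta\cdot x)$ in $L^2(\B)$ for unit vectors $\theta$. Then
\begin{equation}\label{nik}
\|q\|_\infty\le Cn^{\alpha+1}\|q\|_w,\qquad\|q\|_{L^2(-1,1)}\le Cn^\alpha\|q\|_w .
\end{equation}
The second inequality follows from the first by splitting the integral at $|t|=1-n^{-2}$.

The next lemma constructs a Fourier extension, in the sense of \cite{Huy}, with control of its coefficients. Products of sinc functions are a classical device for this kind of cutoff.

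\begin{lem}\label{ext}
Let $n\ge3$ and $1\le L\le n$ be integers. There is a linear map $S$ from the univariate polynomials of degree at most $n$ to the $2\pi$-periodic trigonometric polynomials of degree at most $Cn^2/L$ such that
\[
|q(t)-Sq(t)|\le e^{-L}|q(t)|+e^{-2n}\|q\|_\infty\quad\text{for }|t|\le1 .
\]
The coefficient norm of $Sq$ is at most $\|q\|_{L^2(-1,1)}+Ce^{3L}\|q\|_\infty/n$. The constants are absolute.
\end{lem}

\begin{proof}
Put $b=8e^{10}$, $b_k=bn^2/\max(k,L)^2$ and $\sigma=2\sum_{k=1}^nb_k\le4bn^2/L$. Let
\[
\psi_0(t)=\prod_{k=1}^n\Big(\frac{\sin b_kt}{b_kt}\Big)^2,\qquad\psi=\psi_0\Big/\int\psi_0 .
\]
The spectrum of $\psi$ lies in $[-\sigma,\sigma]$. Since $\psi_0(t)\ge1-\sigma^2t^2/12$, we have $\int\psi_0\ge1/\sigma$. Put $s_j=j^2/n^2$. For $L\le j\le n$, the first $j$ factors give $\psi(t)\le\sigma(s_j/(b|t|))^{2j}$. Hence
\begin{equation}\label{tail}
\int_{|t|\ge s}\psi\le8j\,b^{1-2j}(s_j/s)^{2j-1}\le e^{-10j}(s_j/s)^{2j-1},\qquad s>0 .
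\end{equation}

Let $F=q\cdot(1_{[-1-s_L,1+s_L]}*\psi)$, and assume $\|q\|_\infty=1$. By \eqref{tail}, $|F-q|\le e^{-10L}|q|$ on $[-1,1]$. For $|t|=1+s_L+s$, the estimates \eqref{cheb} and \eqref{tail} give
\[
|F(t)|\le\begin{cases}
e^{2L}&\text{if }|s|\le s_L,\\
e^{2(j+1)-10j}\le e^{-6j}&\text{if }s_j\le s\le s_{j+1},\ L\le j<n,\\
(6s)^ne^{-10n}s^{1-2n}\le e^{-8n}s^{-2}&\text{if }s\ge1 .
\end{cases}
\]
Thus $F$ is integrable, and $\int_{|t|>1}|F|^2\le Ce^{6L}/n^2$. Multiplication by a polynomial does not enlarge the spectrum. So
\[
Sq(t)=\sum_{l\in\mathbb Z}F(t+2\pi l)
\]
is a trigonometric polynomial of degree at most $\sigma$. For $|t|\le\pi$, the terms with $l\ne0$ fall under the third case and contribute at most $e^{-2n}$. The error bound follows. The coefficient bound follows from Parseval's identity, because $|F|\le|q|$ on $[-1,1]$.
\end{proof}

To pass from the interval to the ball we follow Petrushev's method for ridge approximation \cite{Pet}.

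\begin{lem}\label{ridge}
Let $\Omega=\B$. There is a set $\Theta$ of at most $Cn^{d-1}$ unit vectors with the following properties.
\begin{enumerate}
\item Every $g\in G$ has the form $g=\sum_{\theta\in\Theta}q_\theta(\theta\cdot x)$ with $\deg q_\theta\le n$ and $\sum\|q_\theta\|_w^2\le C\|g\|^2$.
\item If each $r_\theta\in L^2(w)$ is orthogonal to the polynomials of degree at most $n$, then $\|\sum_{\theta\in\Theta}r_\theta(\theta\cdot x)\|^2\le C\sum\|r_\theta\|_w^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $d=1$ take $\Theta=\{1\}$. Let $d\ge2$, and let $V_k\subset H$ consist of the polynomials of degree at most $k$ that are orthogonal to all polynomials of lower degree. Then $\dim V_k\asymp(k+1)^{d-1}$. Let $p_k$ be the orthonormal polynomials of $w$, and put $p_{k,\theta}(x)=p_k(\theta\cdot x)$. By \cite[Section 3]{Pet}, $p_{k,\theta}\in V_k$, and with the normalized measure on the sphere
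\[
\int|\langle v,p_{k,\theta}\rangle|^2\,d\theta=\|v\|^2/\dim V_k\quad\text{for }v\in V_k .
\]
Let $\Theta$ be a maximal $c/n$-separated subset of the sphere, with $c$ small. The Marcinkiewicz--Zygmund inequalities \cite[Chapter 5]{DX} state that a polynomial $Y$ of degree at most $k$ satisfies
\begin{align*}
\sum_{\Theta}|Y(\theta)|^2&\ge cn^{d-1}\int|Y|^2\,d\theta&&\text{if }k\le n,\\
\sum_{\Theta}|Y(\theta)|^2&\le Ck^{d-1}\int|Y|^2\,d\theta&&\text{if }k\ge n .
\end{align*}
Apply them to $Y(\theta)=\langle v,p_{k,\theta}\rangle$. For $k\le n$ the family $\{p_{k,\theta}\}_{\theta\in\Theta}$ is a frame for $V_k$ with lower bound $c$. For $k>n$ it is a Bessel sequence with bound $C$. Since the spaces $V_k$ are mutually orthogonal, these facts give (1) and (2), respectively.
\end{proof}

In the next three lemmas $\Omega$ is a convex body with $0$ in its interior, and $\Omega^\circ$ is its polar body. Choose $R_0$ so that $0\le1-\xi\cdot x\le R_0$ for $x\in\Omega$ and $\xi\in\Omega^\circ$. For an interior point $x$ define
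\[
\delta(x)=\min_{\xi\in\Omega^\circ}(1-\xi\cdot x),\qquad
|v|_x=\max_{\xi\in\Omega^\circ}\frac{|\xi\cdot v|}{1-\xi\cdot x},\qquad
\|v\|_x=\max_{\xi\in\Omega^\circ}\frac{|\xi\cdot v|}{\sqrt{1-\xi\cdot x}} .
\]
The unit ball of $|\cdot|_x$ is the Macbeath region $M_x=(\Omega-x)\cap(x-\Omega)$. The norm $\|\cdot\|_x$ is the support function of
\[
\Lambda_x=\operatorname{conv}\{\pm\xi/\sqrt{1-\xi\cdot x}:\xi\in\Omega^\circ\}.
\]
For symmetric $\Omega$ this is a variant of the dual ball of the Baran metric, whose role as the local spectrum of polynomials is studied in \cite{Hu1}. From the definitions,
\begin{equation}\label{comp}
1-r\le\frac{1-\xi\cdot x'}{1-\xi\cdot x}\le1+r\quad\text{if }|x'-x|_x\le r<1,\ \xi\in\Omega^\circ .
\end{equation}
So $\delta$, both norms and $|\Lambda_x|$ vary only by bounded factors on $x+\frac12M_x$.

The following Bernstein inequality comes from the inscribed ellipse method of Sarantopoulos \cite{Sar}.

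\begin{lem}\label{bern}
For $g\in G$, an interior point $x$ and $j\ge0$,
\[
|\partial_v^jg(x)|\le C_j(n\|v\|_x)^j\|g\|_{L^\infty(\Omega)},
\]
where $C_j$ depends only on $j$.
\end{lem}

\begin{proof}
Let $\|v\|_x=1$ and $|g|\le1$ on $\Omega$. If $a^2+b^2\le1$, $\xi\in\Omega^\circ$ and $s=\xi\cdot x$, then
\[
\xi\cdot\Big(\frac{1+a}2x+bv\Big)\le\frac s2+\sqrt{\frac{s^2}4+1-s}=1 .
\]
So $p(a,b)=g(\frac{1+a}2x+bv)$ is bounded by one on the unit disc. For complex $|z|\le1/(2n)$ write $(1,z)=r(\cos\vartheta,\sin\vartheta)$ with $\vartheta=\arctan z$ and $r=\sqrt{1+z^2}$. Bernstein's growth estimates, first in $\vartheta$ and then in $r$, give
\[
|g(x+zv)|=|p(1,z)|\le e^{n|\operatorname{Im}\vartheta|}\max_\pm|r\pm z|^n\le C .
\]
Cauchy's estimate completes the proof.
\end{proof}

Let $\nu$ be the cone measure on $\partial\Omega$, that is, surface measure multiplied by the scalar product of the point and its outer unit normal. In the coordinates $x=(1-s)\zeta$, $\zeta\in\partial\Omega$, we have $\delta(x)=s$ and $dx=(1-s)^{d-1}ds\,d\nu(\zeta)$.

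\begin{lem}\label{layer}
For $0<s\le1$ we have $\int_{\partial\Omega}|\Lambda_{(1-s)\zeta}|\,d\nu(\zeta)\le Cs^{-1/2}$.
\end{lem}

\begin{proof}
Let $N=\lceil s^{-1/2}\rceil$. Let $\{g_l\}$ be a real orthonormal basis of the polynomials of degree at most $dN$, and put $\mathcal K=\sum g_l^2$. The eigenvalues of $x\cdot\nabla$ on this space lie in $[0,dN]$. By the divergence theorem,
\[
\int_{\partial\Omega}\mathcal K\,d\nu=\sum_l\big(d+2\langle x\cdot\nabla g_l,g_l\rangle\big)\le CN^{d+1}.
\]
It remains to prove $\mathcal K(\zeta)\ge cN^d|\Lambda_x|$ for $x=(1-s)\zeta$. As in \cite{DP}, we compare $\Omega$ with a simpler circumscribed body, here a parallelepiped.

Choose $\xi_1,\dots,\xi_d\in\Omega^\circ$ so that
\[
\Delta=|\det(\xi_1,\dots,\xi_d)|\prod_j(1-\xi_j\cdot x)^{-1/2}
\]
is maximal. By Cramer's rule, $|\Lambda_x|\le2^d\Delta$. Put $a_j=1-\xi_j\cdot\zeta$. Since $1-\xi_j\cdot x=(1-s)a_j+s$, we have $a_j+N^{-2}\le C(1-\xi_j\cdot x)$. By the classical estimate for the Christoffel function of an interval \cite{Nevai}, there are polynomials $q_j$ of degree at most $N$ with
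\[
q_j(a_j)=1,\qquad\int_0^{R_0}q_j^2\le CN^{-1}\sqrt{a_j+N^{-2}} .
\]
The polynomial $g(z)=\prod_jq_j(1-\xi_j\cdot z)$ satisfies $g(\zeta)=1$ and $\|g\|^2\le CN^{-d}/\Delta$. Hence $\mathcal K(\zeta)\ge\|g\|^{-2}\ge cN^d\Delta$.
\end{proof}

The next lemma is a form of the comparison between caps and Macbeath regions from \cite{ELR}. It shows that in a convex body one can localize with a function of a single linear variable.

\begin{lem}\label{cap}
For every interior point $x$ there is a $\xi\in\Omega^\circ$ such that $x'\in\Omega$ and $1-\xi\cdot x'\le3(1-\xi\cdot x)$ imply $|x'-x|_x\le3d+2$.
\end{lem}

\begin{proof}
The polar body of $\Omega-x$ is $P=\{\xi/(1-\xi\cdot x):\xi\in\Omega^\circ\}$. Let $\xi$ correspond to the centroid $p_0$ of $P$, and put $v=x'-x$. Then $p\cdot v\le1$ for all $p\in P$, and $p_0\cdot v\ge-2$. By Minkowski's inclusion $p_0-P\subset d(P-p_0)$, for each $p\in P$ there is a $p'\in P$ with $-p=dp'-(d+1)p_0$. Thus $-p\cdot v\le3d+2$.
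\end{proof}

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-j})$ for every $j$.

\begin{lem}\label{per}
Fix $R\ge2$ and $\eps>0$. Let $\Lambda$ be a symmetric convex body with $c\B\subset\Lambda$ and $|\Lambda|\le n^C$. Let $F$ be smooth and supported in $\B$, and assume that
\[
|\partial_v^jF|\le C_j\big(\max_{\omega\in\Lambda}\omega\cdot v\big)^j\quad\text{for all }v\in\R^d,\ j\ge0 .
\]
Then the $R\mathbb Z^d$-periodization of $F$ differs uniformly by $O(n^{-\infty})$ from the part of its Fourier series with frequencies in $n^\eps\Lambda$. This part has $O(n^{d\eps}|\Lambda|)$ terms and bounded coefficient norm.
\end{lem}

\begin{proof}
If $\omega\notin t\Lambda$, there is a $v$ with $\omega\cdot v>t$ and $\max_{\omega'\in\Lambda}\omega'\cdot v=1$. Integration by parts in this direction gives $|\hat F(\omega)|\le C_j't^{-j}$. For $t\ge1$ the body $t\Lambda$ contains $O(t^d|\Lambda|)$ points of the dual lattice, because $c\B\subset\Lambda$. Sum over $t=2^ln^\eps$, $l\ge0$, with $j$ large. The last assertion follows from Parseval's identity.
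\end{proof}

\section{Proofs}

We begin with convex bodies, since the lower bound for the ball refines that argument. Below, $\beta\in C_c^\infty(-3,3)$ is a fixed function with $\beta=1$ on $[-2,2]$.

\medskip\noindent
\textbf{Proof of Theorem \ref{convex}.}
A translation of $\Omega$ only multiplies the samples by known phases, so we may assume that $0$ is an interior point.

\textit{(1) The lower bound.}
Choose $r>0$ with $\{|y|\le3r,\ |t|\le2r\}\subset\Omega$. The function $\phi(y)=\max\{t:(y,t)\in\Omega\}$ is concave, and it is Lipschitz for $|y|\le2r$. By Alexandrov's theorem it has a second order expansion almost everywhere. Hence there are a $K\ge1$ and a set $Y\subset\{|y|\le r\}$ of positive measure such that $|\nabla\phi(y_0)|\le K$ and
\[
\phi(y)\ge\phi(y_0)+\nabla\phi(y_0)\cdot(y-y_0)-K|y-y_0|^2\quad\text{for }y_0\in Y,\ |y|\le2r .
\]
Choose at least $cN^{d-1}$ points $y_0\in Y$ that are $2/N$-separated. At each point $(y_0,\phi(y_0))$ take the packet with slope $\nabla\phi(y_0)$. By convexity $\ell\ge0$ on $\Omega$, so Lemma \ref{packet}(2) applies. On the support of each packet, $0<\phi(y)-t<(K+1)/N^2$.

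Translate every packet by $(0,-l/N^2)$ for all integers $0\le l\le rN^2$. This gives $J\ge cN^{d+1}$ functions $h_k$ of norm one with disjoint supports in $\Omega$. Order them by decreasing $l$. If $h_k$ has level $l$, let $\tau_k$ be the translation by $(0,l/N^2)$. It takes $h_k$ back to an original packet, and it takes every predecessor of $h_k$ to a member of the family. Hence Lemma \ref{det} gives
\begin{equation}\label{low}
m\log\Big(1+\eta^2\sup_\omega\sum_k|\hat h_k(\omega)|^2\Big)\ge cn^{d+1}.
\end{equation}
By Bessel's inequality the supremum is at most $|\Omega|$. This proves the lower bound.

\textit{(2) A partition of unity.}
For the upper bound we approximate on $\Omega_n=(1-n^{-2})\Omega$. There $\delta(x)\ge n^{-2}$, and therefore $|v|_x\le n\|v\|_x$.

Put $c_0=1/(12\sqrt d)$. Choose a maximal family of points $x_i\in\Omega_n$ for which the sets $x_i+c_0M_{x_i}$ are disjoint. Since $M_x\supset\delta(x)(\Omega\cap-\Omega)$, there are $O(n^{2d})$ points. By \eqref{comp} and maximality, the sets $x_i+3c_0M_{x_i}$ cover $\Omega_n$. The sets $x_i+\frac12M_{x_i}$ have bounded overlap. Indeed, if one of them contains $x$, then $x_i+c_0M_{x_i}$ lies in $x+2M_x$ and has volume at least $c|M_x|$.

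By John's theorem there are matrices $A_i$ with $A_i\B\subset M_{x_i}\subset\sqrt dA_i\B$. Fix a smooth $0\le\chi\le1$ that is supported in $\frac12\B$ and equals one on $\frac14\B$. Put
\[
\chi_i(x)=\chi(A_i^{-1}(x-x_i)),\qquad\psi_i=\chi_i\prod_{l<i}(1-\chi_l).
\]
Then $\sum\psi_i=1$ on $\Omega_n$. By the bounded overlap and \eqref{comp}, $|\partial_v^j\psi_i|\le C_j|v|_{x_i}^j$.

\textit{(3) The local pieces.}
Let $g\in G$ with $|g|\le1$ on $\Omega$, and put $F_i(z)=(g\psi_i)(x_i+A_iz)$. By Lemma \ref{bern} and \eqref{comp}, $F_i$ satisfies the assumptions of Lemma \ref{per} with $\Lambda=nA_i^{T}\Lambda_{x_i}$. This body contains $d^{-1/2}\B$, because $n\|A_iz\|_{x_i}\ge|A_iz|_{x_i}\ge|z|/\sqrt d$. Its volume is at most $Cn^d|M_{x_i}||\Lambda_{x_i}|\le Cn^{2d}$.

Let $\xi_i$ be the vector that Lemma \ref{cap} gives for $x_i$, and define the window
\[
w_i(x)=\beta\Big(\frac{1-\xi_i\cdot x}{1-\xi_i\cdot x_i}\Big).
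\]
By \eqref{comp}, $w_i=1$ on the support of $\psi_i$. By Lemma \ref{cap}, $x\in\Omega$ and $w_i(x)\ne0$ imply $|A_i^{-1}(x-x_i)|\le\sqrt d(3d+2)$. Let $\tilde F_i$ be the periodization of $F_i$ with $R=\sqrt d(3d+2)+1$. On $\Omega$ the window removes all additional copies of $F_i$, so
\begin{equation}\label{window}
(g\psi_i)(x)=w_i(x)\,\tilde F_i(A_i^{-1}(x-x_i)),\qquad x\in\Omega .
\end{equation}

We approximate the second factor by Lemma \ref{per}. For the first factor, put $\delta_i=\delta(x_i)$ and substitute $1-\xi_i\cdot x=R_0(1-t)/2$, $t=\cos\vartheta$. The window becomes an even function of $\vartheta$ whose $j$-th derivative is $O(\delta_i^{-j/2})$. By Jackson's theorem it is within $O(n^{-\infty})$ of a polynomial in $t$ of degree $N_i=\lceil n^\eps\delta_i^{-1/2}\rceil$.

Put $L=\lfloor\frac14\log\eta\rfloor$, and apply Lemma \ref{ext} with the parameters $N_i$ and $\min(L,N_i)$. Since $t$ is an affine function of $x$, we obtain an exponential sum in $x$ with $O(N_i+N_i^2/L)$ terms and coefficient norm $O(e^{3L})$. It approximates $w_i$ on $\Omega$ with error $O(e^{-L})+O(n^{-\infty})$.

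\textit{(4) The count.}
Multiply the two approximations in \eqref{window} and sum over $i$. The resulting list of frequencies does not depend on $g$. The sets $x_i+c_0M_{x_i}$ are disjoint, so \eqref{comp} and Lemma \ref{layer} bound the length of the list by
\begin{align*}
&Cn^{d+(d+2)\eps}\sum_i|M_{x_i}||\Lambda_{x_i}|\Big(\frac1{\sqrt{\delta_i}}+\frac1{L\delta_i}\Big)\\
&\qquad\le Cn^{d+(d+2)\eps}\int_{1/(2n^2)}^1\Big(\frac1s+\frac1{Ls^{3/2}}\Big)ds
\le Cn^{d+(d+2)\eps}\Big(\log n+\frac nL\Big).
\end{align*}
For $\eta\le e^n$ this is at most $Cn^{d+1+(d+3)\eps}/\log\eta$.

By \eqref{cheb}, applied on the segments from $0$ to $\partial\Omega_n$, every $g\in G$ satisfies $\|g\|_{L^\infty(\Omega)}\le C\|g\|_{L^\infty(\Omega_n)}\le Cn^d\|g\|_{L^2(\Omega_n)}$. The assumption of Lemma \ref{suff} therefore holds on $\Omega_n$, and after a dilation on $\Omega$, with
\[
\gamma\le Cn^{3d}e^{-L}+O(n^{-\infty}),\qquad E\le Cn^{3d}e^{3L}.
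\]
Since $\eta\ge n^{16d}$, we have $e^L\ge n^{4d}/e$. For large $n$ it follows that $\gamma\le1/4$, $1+3\gamma\le\mu$ and $3E\le e^{4L}\le\eta$. Replacing $\eps$ by $\eps/(d+3)$ completes the proof.\qed

\medskip\noindent
\textbf{Proof of Theorem \ref{ball}.}

\textit{(1) The lower bound.}
For the ball, $\phi(y)=\sqrt{1-|y|^2}$ and $|\nabla\phi(y)-\nabla\phi(y')|\ge|y-y'|$. So the slopes of the packets that led to \eqref{low} are $1/N$-separated. Each slope occurs $O(N^2)$ times. By Lemma \ref{packet}(1) and \eqref{sep},
\[
\sum_k|\hat h_k(\omega)|^2\le CN^2N^{-d-1}\le Cn^{1-d}\quad\text{for all }\omega .
\]
Now combine \eqref{low} and \eqref{dim}.

\textit{(2) The upper bound.}
Let $2\le L\le n$, and let $S$ be the map of Lemma \ref{ext}. By \eqref{nik}, for large $n$ we have $\|q-Sq\|_w\le2e^{-L}\|q\|_w$, and $Sq$ has coefficient norm at most $Ce^{3L}n^\alpha\|q\|_w$.

Let $\Pi$ be the orthogonal projection of $L^2(w)$ onto the polynomials of degree at most $n$. On these polynomials $\Pi S$ has an inverse of norm at most $2$. Put $S'=S(\Pi S)^{-1}$. Then $S'q-q$ is orthogonal to all polynomials of degree at most $n$, and $\|S'q-q\|_w\le4e^{-L}\|q\|_w$.

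Decompose $g\in G$ by Lemma \ref{ridge}(1), and form
\[
\sum_{\theta\in\Theta}(S'q_\theta)(\theta\cdot x).
\]
This sum uses the frequencies $l\theta$ with $\theta\in\Theta$, $l\in\mathbb Z$ and $|l|\le Cn^2/L$. Its coefficient norm is at most $Ce^{3L}n^\alpha\|g\|$. By Lemma \ref{ridge}(2), its distance from $g$ is at most $Ce^{-L}\|g\|$.

If we list each frequency $R$ times and divide its coefficient equally among the copies, the coefficient norm is divided by $\sqrt R$. By Lemma \ref{suff} there are thus constants $L_0$ and $C_0$ such that
\[
m_\B\big(n,\mu,C_0e^{3L}n^\alpha R^{-1/2}\big)\le CRn^{d+1}/L
\]
for all integers $L_0\le L\le n$ and $R\ge1$.

Put $u=\eta n^{-\alpha}$, so that $u^2=\eta^2n^{1-d}$. If $u\ge C_0e^{3L_0}$, take $R=1$ and the largest $L\le n$ with $C_0e^{3L}\le u$. Then $L=n$ or $\log(1+u^2)\le CL$. If $u<C_0e^{3L_0}$, take $L=L_0$ and $R=\lceil(C_0e^{3L_0}/u)^2\rceil\le C/\log(1+u^2)$. In both cases we obtain the stated bound.\qed

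\medskip\noindent
\textbf{Proof of Theorem \ref{smooth}.}
For the lower bound we apply Lemma \ref{det} to each normal direction separately. Negative curvature allows additional translations, and Lemma \ref{packet}(1) shows that a frequency can serve only few directions.

\textit{(1) The choice of a boundary patch.}
Let $k=k_-$. After a rotation, $\Omega$ is given by $t\le\phi(y)$ near a point with $k$ negative curvatures. On an open set of $y$, the Hessian satisfies $v\cdot\nabla^2\phi(y)v\ge c|v|^2$ for all $v$ in a fixed subspace $V$ of dimension $k$. Pass to a small neighborhood of a point of this set at which the rank of the Hessian is maximal. There the rank has a constant value $\rho\ge k$.

The fibres of $\nabla\phi$ are then flat \cite{HN}. Indeed, by the constant rank theorem the image of $\nabla\phi$ is locally a manifold. The tangent space $\ker\nabla^2\phi(y)$ of a fibre is the normal space of this manifold at $\nabla\phi(y)$, so it is constant along the fibre. Hence there is a ball $\mathcal O$ such that, for each $y_0\in\mathcal O$, the gradient $\nabla\phi$ is constant on $\mathcal O\cap(y_0+\ker\nabla^2\phi(y_0))$.

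On a small $\rho$-dimensional disc through the center of $\mathcal O$ and transversal to the fibres, $\nabla\phi$ is an embedding. This disc contains a set $Y$ of at least $cN^\rho$ points whose slopes $\nabla\phi(y_0)$ are $1/N$-separated.

\textit{(2) The translates of one packet.}
Fix $y_0\in Y$, and put
\[
\xi=\nabla\phi(y_0),\qquad Z=\ker\nabla^2\phi(y_0),\qquad\phi_0(y)=\phi(y)-\phi(y_0)-\xi\cdot(y-y_0).
\]
For $z\in Z$ and $v\in V$ we have $c|v|^2\le(z+v)\cdot\nabla^2\phi(y_0)(z+v)\le C|z+v|^2$. So the sum $Z+V$ is direct, with uniformly bounded projections. The function $\phi_0$ and its gradient vanish on $\mathcal O\cap(y_0+Z)$. Let $r>0$ be small. If $|z+v|\le2r$ and $|u|\le1/N$, then Taylor's formula at $y_0+z$ gives
\begin{equation}\label{inside}
\phi_0(y_0+z+v+u)\ge c|v|^2-C|v||u|-C|u|^2\ge-K/N^2,
\end{equation}
where $K$ depends only on $\Omega$. Since the boundary is smooth and $\Omega$ is compact, we may enlarge $K$ so that the assumptions of Lemma \ref{packet}(2) hold at all the points $(y_0,\phi(y_0))$.

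Take the packet at $(y_0,\phi(y_0))$ with slope $\xi$. Translate it by
\[
(a,\ \xi\cdot a-l/N^2),\qquad a\in Z+V,\quad|a|\le2r,\quad l\in\mathbb Z,\quad0\le l\le rN^2 .
\]
On the support of such a translate, $\ell>K/N^2$. By \eqref{inside}, $\phi(y)-t=\phi_0(y)+\ell$ is positive there. For small $r$ the support also stays in the coordinate patch, so it lies in $\Omega$.

Now restrict $a$ to a maximal $2/N$-separated subset of $\{a\in Z+V:|a|\le r\}$. This gives
\[
J\asymp N^{d-1-\rho+k}\cdot N^2
\]
translates $h_1,\dots,h_J$ with disjoint supports. Order them by decreasing $l$. The translation that takes one of them back to the packet takes its predecessors to translates with $|a|\le2r$ and $0\le l\le rN^2$. So Lemma \ref{det} applies.

\textit{(3) The sum over the directions.}
Since $k\le\rho$, we have $J\le CN^{d+1}$. Lemmas \ref{det} and \ref{packet}(1) give, for each $y_0\in Y$,
\[
cN^{d+1-\rho+k}\le\sum_j\log\Big(1+C\eta^2\big(1+N|\nabla\phi(y_0)+\omega_j'/\omega_{j,d}|\big)^{-2M}\Big),
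\]
where the frequencies with $\omega_{j,d}=0$ are omitted. Use $\log(1+u)\le Cu^{d/(2M)}$, sum over $y_0\in Y$, and apply \eqref{sep}. The result is
\[
cN^{d+1+k}\le Cm\,\eta^{d/M}.
\]
Choosing $M\ge\max(d,d/\eps)$ proves the lower bound.

\textit{(4) The local pieces for the upper bound.}
Let $k=k_0$, and let $g\in G$ with $|g|\le1$ on $\Omega$. Choose $r>0$ so that every boundary point has an inner tangent ball of radius $r$. By \eqref{cheb}, $|g|\le C$ on the concentric balls of radius $r+n^{-2}$. Let $D(x)$ be $n^{-2}$ plus the signed distance from $x$ to $\partial\Omega$, taken positive inside.

Take a smooth function $\varphi$ supported in $[\frac12,2]$ with $\sum_s\varphi(\cdot/s)=1$ on $(0,\infty)$, where $s$ runs over the powers of two. We use the layers $\varphi(D/s)$ with $n^{-2}/2\le s\le s_0$, where $s_0$ is small and fixed. What remains of $g$ on $\Omega$ is supported at a fixed distance from the boundary. By Lemma \ref{bern}, applied to balls, its $j$-th derivatives are $O(n^j)$. After a fixed dilation, Lemma \ref{per} approximates it with $O(n^{d+d\eps})$ frequencies.

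Split the layer $\varphi(D/s)$ by a smooth partition of unity adapted to a grid of cubes of side $\sqrt s$. This gives $O(s^{-(d-1)/2})$ pieces $\psi$. For each piece choose a boundary point $x_0$ within $C\sqrt s$ of its support. Take orthonormal coordinates $(y,t)$ centered at $x_0$, with $t$ along the outer normal. Let the $y$-axes be principal directions, in the order of increasing curvature. Rescale by
\[
z=\Big(\frac y{C_1\sqrt s},\frac t{C_1s}\Big).
\]
If $C_1$ is large, then $\psi$ is supported in $|z|\le1$. Its derivatives in $z$ are bounded, because $\nabla_yD(x_0)=0$.

To estimate the derivatives of $g$, note that for the unit ball, $|e|=1$, $\delta\le1/2$ and $x=(1-\delta)e$, we have $1-\xi\cdot x\ge\delta+|\xi-e|^2/4$ whenever $|\xi|\le1$. Thus
\[
\|v\|_x\le|e\cdot v|/\sqrt\delta+2|v| .
\]
For $x$ in the support of $\psi$, apply Lemma \ref{bern} to the enlarged tangent ball at the boundary point nearest to $x$. Then $\delta\asymp s$, and $e$ differs from the direction of the $t$-axis by $O(\sqrt s)$. So the $j$-th derivatives of $g$ in $z$ are $O((n\sqrt s)^j)$. Consequently Lemma \ref{per} applies to $g\psi$, as a function of $z$, with $\Lambda=n\sqrt s\,\B$.

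\textit{(5) The windows and the count.}
By compactness, the $d-1-k$ largest principal curvatures are bounded below by a positive constant on $\partial\Omega$. Hence there is an $r_1>0$ such that
\[
t\le C\sum_{j\le k}y_j^2-c\sum_{j>k}y_j^2\quad\text{for }x\in\Omega,\ |x-x_0|\le3r_1 .
\]
Define
\[
w_\psi(x)=\beta(|x-x_0|/r_1)\,\beta(z_d)\prod_{j\le k}\beta(z_j).
\]
If $s_0$ is small, then $w_\psi=1$ on the support of $\psi$. If $x\in\Omega$ and $w_\psi(x)\ne0$, the preceding inequality bounds the remaining coordinates of $z$, so $|z|\le C$. As in \eqref{window}, $g\psi$ equals on $\Omega$ the product of $w_\psi$ and the periodization of $g\psi$ in $z$ with a fixed large period.

Expand each factor of $w_\psi$ in a Fourier series in its own variable $x$, $t$ or $y_j$, with a fixed large period. An error $O(n^{-\infty})$ is reached with $O(n^{d\eps})$, $O(n^\eps/s)$ and $O(n^\eps/\sqrt s)$ terms, respectively. The coefficient norms are bounded. The total number of frequencies is therefore at most
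\[
Cn^{3d\eps}\sum_ss^{-(d-1)/2}\,(n\sqrt s)^d\,s^{-1-k/2}
=Cn^{d+3d\eps}\sum_ss^{-(k+1)/2}\le Cn^{d+1+k+3d\eps}.
\]
The frequencies do not depend on $g$, and there are $O(n^{d-1})$ pieces in all. Since $\|g\|_{L^\infty(\Omega)}\le Cn^d\|g\|$, Lemma \ref{suff} applies with $\gamma=O(n^{-\infty})$ and $E\le Cn^{2d-1}$. For large $n$ we have $1+3\gamma\le\mu$ and $3E\le n^{2d}$. Replacing $\eps$ by $\eps/(3d)$ completes the proof.\qed

\medskip\noindent
\textbf{Proof of Corollary \ref{exponent}.}
The first claim in (1) follows from Theorem \ref{convex}. Claim (2) follows from Theorem \ref{smooth}; it concerns $d\ge2$, where principal curvatures are defined.

If $k_-=0$, then $\Omega$ is locally convex. By the Tietze--Nakajima theorem, a closed, connected, locally convex set is convex. A connected nonconvex smooth domain thus has $k_-\ge1$ and needs at least $n^{d+2-o(1)}$ samples. In the plane it has $k_-=k_0=1$.

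Finally, suppose that the complement of $\Omega$ has a bounded component. Take a point of the closure of this component that is farthest from the origin. All principal curvatures of $\partial\Omega$ at this point are negative, so $k_-=k_0=d-1$.\qed

\section{Comparison with generalized sampling}

On the interval, Theorem \ref{ball} can be solved for $\eta$. Let $Cn\le m\le cn^2$. Among all lists of $m$ frequencies and all reconstructions with quasi-optimality constant at most $\mu$, the best noise amplification satisfies
\[
\log\eta\asymp n^2/m .
\]
So the exponential barrier of \cite{AHS} holds for every choice of frequencies once $\mu$ is bounded. For generalized sampling from ordinary Fourier coefficients, both $\mu$ and $\eta$ grow at least exponentially in $n^2/m$. With oversampled frequencies and the operator \eqref{Q}, the quasi-optimality constant can be kept close to one, and only $\eta$ grows.

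Table \ref{rates} lists some cases of Theorem \ref{ball}. For $d\ge2$ it shows an effect that is absent on the interval: allowing $\eta$ to grow like $n^{(d-1)/2}$ lowers the exponent from $2d$ to $d+1$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
$\eta$&order of $m_\B(n,\mu,\eta)$\\ \hline\hline
$1$&$n^{2d}$\\ \hline
$n^{(d-1)/2}$&$n^{d+1}$\\ \hline
$n^A$, with fixed $A>(d-1)/2$&$n^{d+1}/\log n$\\ \hline
$\exp(n^a)$, with fixed $0<a\le1$&$n^{d+1-a}$\\ \hline
\end{tabular}
\medskip
\caption{The least number of samples on the ball for fixed $\mu>1$.}
\label{rates}
\end{table}

Our lower bounds use only \eqref{obs}. They remain valid if a deterministic algorithm chooses each frequency in view of the earlier noisy data, because \eqref{obs} then holds for the frequencies that it chooses when all data are zero. Finotti and Santacesaria \cite{FS} reconstruct on the interval from $O(n\log n)$ random Fourier coefficients. This is consistent with Theorem \ref{ball}, since their quasi-optimality factor depends on $n$ and on the sample. We make no claim about error bounds that hold only for each fixed $f$ with high probability.

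Every integer from $d+1$ to $2d$ occurs as a sampling exponent. For $1\le k\le d-1$, let $\Omega$ be the set of points within distance $1/2$ of the unit sphere of $\R^{k+1}\subset\R^d$. At each boundary point $d-1-k$ principal curvatures equal $2$. The other $k$ are negative at the boundary points nearest to the origin. Hence $k_-=k_0=k$, and the exponent is $d+1+k$.

The condition $k_-=k_0$ holds for an open and dense set of smooth domains in the $C^2$ topology. A small perturbation of the boundary cannot decrease $k_-$ or increase $k_0$, and a small dent at a point with $k_0$ nonpositive curvatures makes all of them negative. For nonconvex domains with $k_-<k_0$ the bounds of Theorem \ref{smooth} do not meet, and we have not determined the exponent. We have also not decided whether the factor $n^\eps$ in Theorem \ref{convex} can be removed for every convex body.

\end{document}
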